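# Projection-Free Online Methods for Dependent Data: Three Regimes of Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

With one linear optimization per round, the best dimension-free regret for smooth convex losses is of order $\sqrt T$ on i.i.d. data and $T^{3/4}$ on adversarial data. This paper determines what happens in between, when the losses form a stationary process with mixing time $\tau$. Up to a factor $(\log T)^{1/4}$, the minimax expected regret against the minimizer of the mean loss is
$$\min\{\sqrt{\tau T},\ T^{2/3}+\tau^{1/4}\sqrt T\}.$$
In particular, it stays at $T^{2/3}$ while $\tau$ grows from $T^{1/3}$ to $T^{2/3}$. The rate is attained by a new method, FOFW, which averages the current stretch of data with earlier stretches so that the oracle cannot tell them apart. The lower bounds hold for randomized learners, and both sides extend to any number of oracle calls per round.

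## 1 Introduction

We study Online Convex Optimization (OCO) on a data stream with memory. In round $t=1,\dots,T$, a learner commits to a point $x_t$ of a compact convex set $\mathcal C$ and then pays $f_t(x_t)$. The losses are smooth, convex and identically distributed, but they become nearly independent only at lags beyond a mixing time $\tau$. Performance is measured by
$$\mathcal{SR}_T=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^*)\big),\qquad x^*\in\arg\min_{x\in\mathcal C}\mathbb E f_1(x).$$
Streams of this kind arise from user sessions, market prices and Markov chain samplers.

If projections onto $\mathcal C$ are affordable, dependence costs nothing, because online gradient descent has regret $O(\sqrt T)$ on every sequence (Zinkevich 2003). The situation is different when $\mathcal C$ is accessed through a Linear Minimization Oracle (LMO). Xie et al. (2020) gave two projection-free methods with regret $\tilde O(\sqrt T)$. Their ORGFW makes one call per round and requires i.i.d. losses, while their MORGFW allows adversarial losses and makes $T$ calls per round. These are the two ends of a scale, which suggests a question:

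*How does the trade-off between regret and oracle calls depend on the mixing time?*

Existing tools give only a partial answer. We show that ORGFW itself can have linear regret at a constant mixing time. With one call per round, one can thin the stream until it looks independent, which gives $\tilde O(\sqrt{\tau T})$, or treat it as adversarial, which gives $O(T^{3/4})$. One might expect the better of the two to be optimal. For smooth losses it is not.

**Table 1.** Methods that make one LMO call per round. In the last three rows, the stated order is also a lower bound for every method.

| Method | Data | Regret | Gradients per round |
|---|---|---|---|
| ORGFW (Xie et al. 2020) | i.i.d. | $\tilde O(\sqrt T)$ | $O(1)$ |
| ORGFW (Proposition 1) | $\tau=O(1)$ | $\Omega(T)$ | $O(1)$ |
| Regularized OFW (Hazan 2016) | adversarial | $O(T^{3/4})$ | $O(1)$ |
| **FOFW (this work)** | $\tau\le T^{1/3}$ | $O(\sqrt{\tau T})$ | $O(1)$ |
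| **FOFW (this work)** | $T^{1/3}\le\tau\le T^{2/3}$ | $\tilde O(T^{2/3})$ | $O(T^{1/3})$ |
| **FOFW (this work)** | $T^{2/3}\le\tau\le T$ | $\tilde O(\tau^{1/4}\sqrt T)$ | $O(T/\tau)$ |

We answer the question for every $\tau$ and every budget of $Q$ calls per round. Define
$$\Lambda(T,\tau,Q)=\min\Big\{\sqrt{\tau T},\ \ \sqrt T+\frac{T^{2/3}}{Q^{1/3}}+\Big(\frac\tau Q\Big)^{1/4}\sqrt T\Big\}.\tag{1}$$
The paper makes three contributions.

- We propose Folded Online Frank-Wolfe (FOFW), whose expected regret is $O(\Lambda\log^{1/4}T)$ in every dimension. For example, at $Q=1$ and $\tau=\sqrt T$ both baselines give $T^{3/4}$, and FOFW gives $T^{2/3}$.
- We prove an $\Omega(\Lambda)$ lower bound using finite Markov chains. It holds even if the learner sees each loss in full and spends its $QT$ calls whenever it likes.
- We identify the role of curvature. At $Q=1$, the rate for linear losses is $\tilde\Theta(\tau^{1/4}\sqrt T)$ for all $\tau$. For nonsmooth losses, no method beats $\min\{\sqrt{\tau T},T^{3/4}\}$.

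## 2 Related Work

**Online projection-free methods.** Hazan and Kale (2012) obtained $O(T^{3/4})$ adversarial regret. For smooth losses, Hazan and Minasyan (2020) reached $T^{2/3}$ at the price of a factor polynomial in the dimension. On i.i.d. data, Xie et al. (2020) used the recursive estimator of Cutkosky and Orabona (2019) to improve the $T^{2/3}$ bound of Chen et al. (2018).

The closest lower bounds are adversarial. Weibel et al. (2026) prove $\Omega(T^{3/4})$, and Aggarwal (2026) determines the full trade-off between regret and oracle calls for Lipschitz losses. The endpoint $\tau=T$ of (1) is that known trade-off. As far as we know, the intermediate range has not been characterized.

**Dependent data.** Duchi et al. (2012) showed that the optimal error for minimizing the mean loss from mixing data is of order $\sqrt{\tau/T}$. Dorfman and Levy (2022) adapt to an unknown $\tau$, and Peng (2026) studies variance-reduced conditional gradients for nonconvex problems with Markovian samples. These works bound optimization error. Regret is charged on the realized losses, so it can be smaller than $\sqrt{\tau T}$. Sachs et al. (2022) interpolate between stochastic and adversarial OCO through the variation of the conditional mean gradient. That variation can be linear in $T$ even for a rapidly mixing chain.

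**Techniques we build on.** The inner loop of FOFW combines known parts:

- optimistic gradient steps (Chiang et al. 2012), in the one-projection form of Malitsky and Tam (2020);
- Frank-Wolfe approximations of projections (Lan and Zhou 2016), spread over batches (Garber and Kretzu 2022);
- a self-bounding argument in the style of Srebro et al. (2010).

The new step is folding. Its analysis uses independent blocks (Yu 1994) and a symmetry argument related to leave-one-out bounds (Haussler et al. 1994). Past samples also serve as stand-ins for future ones in Wu et al. (2024). Our lower bounds use hidden random directions with ordered tie-breaking (Nemirovski 1994; Woodworth and Srebro 2016), and the sparsity argument in Jaggi (2013).

## 3 Notation and Preliminaries

**Notation.** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $O,\Omega$ hide absolute constants. The parameters $T\ge2$, $Q\ge1$ and $\tau\in[T]$ are integers.

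**Data.** The losses are $f_t=F(\cdot,\xi_t)$, where $(\xi_t)_{t\ge1}$ is a stationary process that does not react to the learner. We write $\bar f=\mathbb Ef_1$. Let $\beta(\ell)$ be the supremum over $t$ of the total variation distance between the law of $(\xi_{\le t},\xi_{\ge t+\ell})$ and the product of its two marginals. The process is *$\tau$-mixing* if
$$\beta(\ell)\le 2e^{-\ell/\tau}\quad\text{for all }\ell\ge1.$$
A stationary Markov chain with mixing time $t_{\rm mix}$ satisfies this with $\tau=O(t_{\rm mix})$.

We use two standard facts. First, $m$ time windows at mutual distance at least $\ell$ have a joint law within $(m-1)\beta(\ell)$ of the product law, by induction on $m$. Second, changing a law by $\delta$ in total variation changes the mean of a variable bounded by $M$ by at most $2M\delta$.

**Learners.** The LMO is a fixed measurable map from $c$ to a minimizer of $\langle c,\cdot\rangle$ over $\mathcal C$. A learner knows the problem constants and a point $x_1\in\mathcal C$. It may randomize, store past losses and make arbitrary queries. It plays convex combinations of $x_1$ and the oracle's answers. A learner that must always be feasible has no other option, since $\mathcal C$ could be the hull of those points.

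**Approximate projection.** Let $\mathrm{FW}(p,K)$ run Frank-Wolfe on $\frac12\|y-p\|^2$ from $x_1$, with step sizes $2/(l+2)$ and $K\ge3$ oracle calls, and return the queried iterate with the smallest duality gap. If $\mathcal C$ has diameter at most $D$, Theorem 2 of Jaggi (2013) shows that the output $y$ satisfies
$$\langle y-p,\ y-u\rangle\le 7D^2/K\qquad\text{for all }u\in\mathcal C.\tag{2}$$

## 4 Folded Online Frank-Wolfe

### 4.1 The Recursive Estimator under Dependence

With exact gradients and the parameters that Xie et al. use for convex losses, ORGFW starts from $d_1=\nabla f_1(x_1)$ and iterates
$$d_t=\nabla f_t(x_t)+\tfrac{t}{t+1}\big(d_{t-1}-\nabla f_t(x_{t-1})\big),\quad v_t=\mathrm{LMO}(d_t),\quad x_{t+1}=x_t+\tfrac{v_t-x_t}{t+1}.$$
The iterates move slowly, which usually makes a method tolerant of dependence. Here, however, the correction term depends on the last answer $v_{t-1}$, and that answer can react immediately to recent data.

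**Proposition 1.** *There is a two-state stationary Markov chain with $\tau=200$, and convex losses of degree at most two on $[-1,1]$, for which ORGFW has $\liminf_{T\to\infty}\mathbb E\,\mathcal{SR}_T/T\ge 7/64$.*

The obstacle is thus that the oracle's answers can be correlated with the next losses.

### 4.2 Algorithm in the Mixing Setting

FOFW limits this correlation by hiding the current data among old data. Divide time into *batches* of $k$ rounds, and let $\phi_r$ be the average loss of batch $r$. *Block* $i$ reads the batches $(i-1)n+j$ for $j\in[n+2]$. We align it with blocks $i-2,i-4,\dots$ and define the *folded losses*
$$\Phi_j=\frac1m\sum_{l=0}^{m-1}\phi_{(i-1-2l)n+j},\qquad m=\lceil i/2\rceil.\tag{3}$$
Each block runs a fresh online learner on $\Phi_1,\Phi_2,\dots$.

> **Algorithm 1: FOFW**
>
> **Input:** $x_1$, budget $Q$, integers $k,n$, step sizes $\eta_i$.
>
> Play $x_1$ in batches 1 and 2. In each block $i$, set $y_1=y_2=x_1$, and for $j=1,\dots,n+2$:
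>
> 1. If $j\ge3$, play $y_j$ throughout batch $(i-1)n+j$.
> 2. When this batch ends, compute $g_j=\nabla\Phi_j(y_j)$.
> 3. If $j\le n$, use the next batch to compute $y_{j+2}=\mathrm{FW}\big(y_j-\eta_i(2g_j-g_{j-2}),\,Qk\big)$. For $j\le2$, read $g_{j-2}$ as $g_j$.

Consecutive blocks share two batches, but they never conflict. Block $i$ plays in batches $(i-1)n+3,\dots,in+2$ and calls the oracle in batches $(i-1)n+2,\dots,in+1$. Hence FOFW makes at most $Q$ calls in every round.

FOFW uses no warm start and never looks ahead in the old blocks, although it knows them completely. As a result, every $y_j$ is a *symmetric* function of the $m$ folded blocks. If these blocks were independent, the expected loss of $y_j$ on the current one would equal its expected loss on their average. The gradient noise of that average at $x^*$ is smaller by a factor $\sqrt m$.

## 5 Regret Analysis

This section states the upper and lower bounds. Their proofs are in the Appendix.

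**Assumption 1.** The set $\mathcal C$ has diameter at most $D$.

**Assumption 2.** Every $f_t$ is convex and has an $L$-Lipschitz gradient on the whole space. Moreover, $\|\nabla f_t\|\le G$ on $\mathcal C$ and $\|\nabla f_t(x^*)-\nabla\bar f(x^*)\|\le\sigma$.

**Assumption 3.** The data are stationary and $\tau$-mixing.

One may always take $\sigma=2G$.

### 5.1 Analysis of FOFW

Given a target block length $B\in[1,T]$, set
$$k=4\big\lceil\sqrt{B/Q}\,\big\rceil,\qquad n=\max\{4,\lceil B/k\rceil\},\qquad b=nk,$$
$$V=\sigma^2\min\{1,9\tau/k\},\qquad \eta_i=\min\Big\{\frac1{8L},\ D\sqrt{\frac{m}{nV}}\Big\},\tag{4}$$
where $m=\lceil i/2\rceil$. These choices give $4\le n\le Qk$ and $B\le b=O(B)$.

The iterates depend on all the folded blocks, so $\nabla\Phi_j(y_j)$ need not concentrate in high dimension. The first lemma avoids this difficulty by involving gradients only at the comparator.

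**Lemma 1.** *Under Assumptions 1 and 2, every block satisfies, for $\eta=\eta_i$ and every $n'\le n+2$,*
$$\sum_{j=3}^{n'}\big(\Phi_j(y_j)-\Phi_j(x^*)\big)\le\frac{9D^2}{\eta}+4\eta\sum_{j=1}^{n+2}\|\nabla\Phi_j(x^*)-\nabla\bar f(x^*)\|^2 .$$

The second lemma transfers this bound to the losses that the learner actually pays.

**Lemma 2.** *Let $R_i$ be the regret over the batches that block $i$ plays and completes by time $T$. Under Assumptions 1–3,*
$$\mathbb ER_i\le k\Big(72LD^2+15D\sqrt{nV/m}\Big)+4bGD(m-1)e^{-b/(2\tau)}.$$

**Theorem 1 (Regret Bound in the Mixing Setting).** *Let Assumptions 1–3 hold, and let $\min\{T,4\tau\log T\}\le B\le T$. With the parameters (4), FOFW satisfies*
$$\mathbb E\,\mathcal{SR}_T=O\Big(\sigma D\sqrt{T\min\{k,\tau\}}+\frac{LD^2kT}{B}+GDk\Big),\qquad k=\Theta\big(1+\sqrt{B/Q}\big).$$
*It evaluates $O(T/B)$ gradients per round on average.*

Short blocks provide more copies to average, while long blocks leave more time to handle curvature. For $Q=1$, the two effects balance at $B=T^{2/3}$. Mixing does not constrain this choice until $\tau$ approaches $T^{2/3}$, which explains the plateau.

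**Corollary 1.** *For $G=L=D=1$, a suitable $B$ gives*
$$\mathbb E\,\mathcal{SR}_T=O\Big(\min\Big\{\sqrt{\tau T},\ \sqrt T+\frac{T^{2/3}}{Q^{1/3}}+\Big(\frac{\tau\log T}{Q}\Big)^{1/4}\sqrt T\Big\}\Big).$$
*For linear losses, the term $T^{2/3}/Q^{1/3}$ can be removed.*

### 5.2 Lower Bounds

**Theorem 2 (Lower Bounds for Markovian Data).** *For every $T,\tau,Q$ there is a dimension, polynomial in $T$ and $Q$, in which the following holds. For each class below and every randomized learner making at most $QT$ calls in total, there is an instance with $G=D=1$, driven by a stationary $\tau$-mixing finite Markov chain, on which $\mathbb E\,\mathcal{SR}_T$ is:*

1. *$\Omega\big(\min\{\sqrt{\tau T},\ \sqrt T+T^{2/3}Q^{-1/3}\}\big)$ for convex quadratic losses with $L=1$;*
2. *$\Omega\big((\tau/Q)^{1/4}\sqrt T\big)$ for linear losses;*
3. *$\Omega\big(\min\{\sqrt{\tau T},\ \sqrt T+T^{3/4}Q^{-1/4}\}\big)$ for convex Lipschitz losses.*

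The bound in part 2 is at most $\sqrt{\tau T}$, so the larger of the bounds in parts 1 and 2 has order $\Lambda$. Together with Corollary 1, this gives the main result.

**Corollary 2 (Minimax Regret).** *Under Assumptions 1–3 with $G=L=D=1$, the minimax expected regret with $Q$ calls per round, in the worst case over dimensions, lies between $\Omega(\Lambda)$ and $O(\Lambda\log^{1/4}T)$.*

For $Q=1$, the two sides agree up to constants whenever $\tau\log T\le T^{2/3}$. The result also gives the price of optimal regret. If $\tau\ge T^{c}$ for a fixed $c>0$, then $\tilde\Theta(\sqrt T+\tau)$ calls per round are necessary and sufficient for regret $\tilde O(\sqrt T)$.

## 6 Conclusion

We determined how the mixing time affects projection-free learning of smooth convex losses. With one call per round, the optimal regret grows as $\sqrt{\tau T}$, stays at $T^{2/3}$, and then grows as $\tau^{1/4}\sqrt T$ until it meets the adversarial rate.

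Our upper bound holds in expectation and against $x^*$, and FOFW revisits stored losses in the last two regimes. The lower bounds also apply to regret against the best point in hindsight. It remains open whether the same rates can be attained against that comparator, with high probability, or without storing losses.

## A Deferred Proofs

### A.1 Proof of Proposition 1

Let the loss be $-x$ with probability $7/8$ and $\frac72(x+1)^2$ with probability $1/8$. In each round, redraw it from this law with probability $1/200$, and otherwise keep it. Then $\bar f(x)=\frac7{16}(x^2+1)$ and $x^*=0$.

Start at $x_1=0$ and put $S_t=(t+1)d_t$, so that $S_1\le14$. For $t\ge2$,
$$S_t-S_{t-1}=(t+1)f_t'(x_t)-tf_t'(x_{t-1}).$$
For the linear loss, this increment is $-1$. For the quadratic loss, it is $7(1+v_{t-1}+x_t-x_{t-1})\le21$. The latter is nonpositive when $S_{t-1}>0$, because then $v_{t-1}=-1$ and $x_t\le x_{t-1}$. Hence $S_t\le21$ for all $t$.

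For $t\ge23$, it follows that $v_t=1$ whenever the last 22 losses were linear. This event has probability at least $\frac78(1-\frac{21}{200})>\frac34$. Since $x_t=\frac1t\sum_{s<t}v_s$, we get $\liminf\mathbb Ex_t\ge\frac12$. Jensen's inequality then gives $\liminf\mathbb E\bar f(x_t)-\bar f(0)\ge7/64$.

Finally, for $\ell=\lceil\sqrt t\rceil$ we have $|x_t-x_{t-\ell}|=O(t^{-1/2})$ and $\beta(\ell)\to0$. Therefore $\mathbb Ef_t(x_t)=\mathbb E\bar f(x_t)+o(1)$, and the claim follows. ∎

### A.2 Proof of Lemma 1

Put $\alpha=7D^2/(Qk)$ and $\bar g=\nabla\bar f(x^*)$. Take the indices $j\le n'$ of one parity, and relabel their points as $z_1,\dots,z_r$ and their gradients as $h_1,\dots,h_r$. Let $\Delta_1=0$ and $\Delta_l=h_l-h_{l-1}$ for $l\ge2$. By (2),
$$\langle z_{l+1}-z_l+\eta(h_l+\Delta_l),\ z_{l+1}-x^*\rangle\le\alpha .$$
Equivalently,
$$\begin{aligned}\eta\langle h_{l+1},z_{l+1}-x^*\rangle\le{}&\alpha+\tfrac12\|z_l-x^*\|^2-\tfrac12\|z_{l+1}-x^*\|^2-\tfrac12\|z_{l+1}-z_l\|^2\\&+\eta\langle\Delta_{l+1}-\Delta_l,\ z_{l+1}-x^*\rangle .\end{aligned}$$
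Summed over $l<r$, the last terms equal
$$\eta\langle\Delta_r,z_r-x^*\rangle-\eta\sum_{l<r}\langle\Delta_l,z_{l+1}-z_l\rangle.$$
By Young's inequality, this is at most
$$\tfrac12\|z_r-x^*\|^2+\tfrac12\sum_{l<r}\|z_{l+1}-z_l\|^2+\tfrac{\eta^2}2\sum_{l\le r}\|\Delta_l\|^2 .$$
Also $\sum_l\|\Delta_l\|^2\le4\sum_l\|h_l-\bar g\|^2$. Adding the two parities and using $n\alpha\le7D^2$, we obtain
$$\sum_{j=3}^{n'}\langle g_j,y_j-x^*\rangle\le\frac{8D^2}\eta+4\eta\sum_{j=1}^{n'}\Big(\|\nabla\Phi_j(x^*)-\bar g\|^2+\|g_j-\nabla\Phi_j(x^*)\|^2\Big).\tag{5}$$

Define $E_j=\langle g_j,y_j-x^*\rangle-\Phi_j(y_j)+\Phi_j(x^*)\ge0$. Since $\Phi_j$ is convex and $L$-smooth on the whole space, $\|g_j-\nabla\Phi_j(x^*)\|^2\le2LE_j$. As $8\eta L\le1$, the last term of (5) contributes at most $E_j$ for each $j\ge3$. For $j=1,2$, it contributes at most $8\eta L^2D^2\le D^2/\eta$ in total. Subtracting $\sum_{j=3}^{n'}E_j$ from both sides proves the lemma. ∎

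### A.3 Proof of Lemma 2

Let $Z_1,\dots,Z_m$ be the data windows read by the folded blocks, with $Z_m$ the current one. Each has length $b+2k$, and their mutual distances exceed $b-2k\ge b/2$. By stationarity they have the same law.

The variable $R_i$ is a function of these windows, and $|R_i|\le bGD$. Let $\tilde{\mathbb E}$ denote expectation when the windows are independent. The two facts of Section 3 give
$$\mathbb ER_i\le\tilde{\mathbb E}R_i+4bGD(m-1)e^{-b/(2\tau)}.$$

Permuting the windows leaves every $\Phi_j$ unchanged. The initial points, the step size and the oracle are fixed, so it also leaves every $y_j$ unchanged. Under the product law, the $m$ quantities $\phi(y_j)-\phi(x^*)$, with $\phi$ ranging over the terms of (3), therefore have the same mean. If $n'$ indexes the last completed batch, then
$$\tilde{\mathbb E}R_i=k\,\tilde{\mathbb E}\sum_{j=3}^{n'}\big(\Phi_j(y_j)-\Phi_j(x^*)\big).$$

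It remains to bound the noise at $x^*$. The vectors $\omega_t=\nabla f_t(x^*)-\nabla\bar f(x^*)$ are centered and bounded by $\sigma$. Hence $|\mathbb E\langle\omega_t,\omega_{t+\ell}\rangle|\le2\sigma^2\beta(\ell)$, and
$$\mathbb E\Big\|\frac1k\sum_{t=1}^k\omega_t\Big\|^2\le\min\Big\{\sigma^2,\frac{\sigma^2(1+8\tau)}k\Big\}\le V.$$
Independence of the windows gives $\tilde{\mathbb E}\|\nabla\Phi_j(x^*)-\nabla\bar f(x^*)\|^2\le V/m$. By Lemma 1, the bound $n+2\le\frac32n$, and (4),
$$\tilde{\mathbb E}R_i\le k\Big(\frac{9D^2}{\eta_i}+\frac{6\eta_inV}m\Big)\le k\Big(72LD^2+15D\sqrt{nV/m}\Big).\qquad∎$$

### A.4 Proofs of Theorem 1 and Corollary 1

The first two batches and a final incomplete batch cost at most $3kGD$. There are at most $I=\lceil T/b\rceil\le2T/B$ blocks, and $bI=O(T)$. Since $\sum_{i\le I}\lceil i/2\rceil^{-1/2}\le2\sqrt{2I}$, the main terms of Lemma 2 sum to
$$O\big(LD^2kI+D\sqrt{kV\cdot bI}\big)=O\big(LD^2kT/B+\sigma D\sqrt{T\min\{k,\tau\}}\big).$$
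If $B=T$, there is one block and the mixing term vanishes. Otherwise $e^{-b/(2\tau)}\le T^{-2}$, and the mixing terms sum to $O(GD)$. Each $g_j$ needs $mk$ gradients, which is $O(T/B)$ per round. This proves Theorem 1.

For the corollary, note that $k=O(\sqrt T)$ for every $B$. The choice $B=T$ gives $O(\sqrt{\tau T})$. For the second bound, take
$$B=\min\big\{T,\ \max\{4\tau\log T,\ T^{2/3}Q^{-1/3},\ \sqrt T\}\big\}.$$
Then
$$kT/B=O\big(T/B+T/\sqrt{QB}\big)=O\big(\sqrt T+T^{2/3}Q^{-1/3}\big).$$
Moreover, $\sqrt{Tk}=O(\sqrt T+(B/Q)^{1/4}\sqrt T)$. This is within the claimed bound whichever term attains the inner maximum, because $\sqrt T$ can attain it only if $Q\ge\sqrt T$. For linear losses, use $L=0$ and $B=\min\{T,4\tau\log T\}$. ∎

### A.5 Proof of Theorem 2

We construct instances whose diameter, Lipschitz constant and (in parts 1 and 2) smoothness are bounded by absolute constants. Rescaling then changes the regret by a constant factor. All three parts use the same chain and the same way of hiding the feasible set.

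**The chain.** Fix an integer $h\le\tau$ and let $N=\lceil8T/h\rceil\le9T/h$. A state $(i,s)\in[N]\times[h+1]$ consists of a *type* $i$ and an *age* $s$. With probability $1/h$, the chain starts a new *episode* at $(i',1)$, where $i'$ is uniform. Otherwise it moves to $(i,\min\{s+1,h+1\})$. We start it in stationarity. Two copies can be merged at the first restart, so $\beta(\ell)\le(1-1/h)^\ell\le e^{-\ell/\tau}$.

A round is *active* if $s\le h$. Inactive rounds have zero loss. A round is *fresh* if its type occurred in no earlier episode. The expected number of earlier episodes is at most $T/h$, so every round satisfies
$$\Pr(\text{active})=1-(1-1/h)^h\ge\tfrac12,\qquad\Pr(\text{not fresh})\le\frac{T}{hN}\le\tfrac18.\tag{6}$$

**The feasible set.** Write points of $\mathbb R^d\times\mathbb R^d$ as $x=(x',x'')$. Draw a finite *dictionary* of independent unit vectors. Those named $e$ are uniform on $\{\pm d^{-1/2}\}^d\times\{0\}$, and those named $u$ are uniform on $\{0\}\times\{\pm d^{-1/2}\}^d$.

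An *atom* $a$ is a linear combination of dictionary vectors with deterministic coefficients, together with an integer rank $\mathrm{rk}(a)\ge0$. The point $x_1=0$ is always an atom of rank zero. In each construction below, the coefficient vectors of the atoms, and of the linear parts of the losses, have Euclidean norm at most $\sqrt2$. Some $A=\mathrm{poly}(T,Q)$ bounds their $\ell_1$ norms, all ranks, and the logarithms of the numbers of atoms and dictionary vectors.

For a small $\zeta>0$, put $r_a=3A\zeta(A-\mathrm{rk}(a))$ and
$$\mathcal C=\operatorname{conv}\bigcup_a\{x:\|x-a\|\le r_a\}.$$
On a query $c\ne0$, the oracle *selects* an atom minimizing $\langle c,a\rangle-r_a\|c\|$, with a fixed rule for ties, and returns $a-r_ac/\|c\|$. On $c=0$ it selects and returns $0$. This is an exact LMO. Call a dictionary vector *revealed* once it has appeared in a selected atom or in the formula of an observed loss.

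**Lemma 3.** *For some $d=\mathrm{poly}(T,Q,1/\zeta)$, the following hold with probability at least $1-\zeta$.*

*(i) Distinct dictionary vectors have inner product at most $\zeta$ in absolute value.*

*(ii) An atom is never selected if an atom of smaller rank has the same coefficients on all revealed vectors.*

*Proof.* For a fixed $c$ and a dictionary vector $w$, Hoeffding's inequality gives
$$\Pr(|\langle c,w\rangle|>\zeta\|c\|)\le2e^{-d\zeta^2/2}.$$
A union bound over pairs handles (i).

For (ii), condition on the learner's randomness and the path of the chain. Fix a list of $QT$ atoms, and simulate the learner as though the oracle selected them in order. In this simulation, each query is a function of the vectors revealed before it, and the other vectors are independent of those. Take a union bound over the at most $e^{AQT}$ lists, the queries and the dictionary. For $d$ large enough, with the stated probability, every simulated query $c$ satisfies $|\langle c,w\rangle|\le\zeta\|c\|$ for all unrevealed $w$.

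The true run is one of these simulations. If $a$ and $a'$ agree on the revealed vectors, then $|\langle c,a-a'\rangle|\le2A\zeta\|c\|$. A smaller rank improves the oracle's objective by at least $3A\zeta\|c\|$, which proves (ii). ∎

**Reduction to ideal losses.** The *ideal loss* of a convex combination of atoms is its loss computed as if the dictionary were orthonormal. Each play is a convex combination of $0$ and selected atoms, plus a vector of norm at most $3A^2\zeta$. Suppose that (i) holds and $A^2\zeta\le1$. Then the problem constants are $O(1)$, and for the losses below, true and ideal values differ by $O(A\sqrt\zeta)$.

For each construction we verify three properties, with some $\epsilon\ge1/\mathrm{poly}(T,Q)$.

- **(a)** Some fixed convex combination of atoms has ideal loss at most $-\frac78\epsilon$ in every active state.
- **(b)** Every convex combination of atoms has ideal loss at least $-\epsilon$ in every state.
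- **(c)** Under (ii), the learner's ideal losses in fresh rounds sum to at least $-\epsilon T/8$.

These properties suffice. Choose $\zeta$ to be an inverse polynomial so small that the approximation errors and the failure event of Lemma 3 cost at most $\epsilon T/16$. The point $x^*$ has mean loss no larger than the point in (a). By (6),
$$\mathbb E\big[\mathcal{SR}_T\,\mathbf 1_{\text{(i)}}\big]\ge\Big(\frac7{16}-\frac18-\frac18-\frac1{16}\Big)\epsilon T=\frac{\epsilon T}8 .$$
Hence some fixed dictionary satisfying (i) gives expected regret at least $\epsilon T/8$.

**Part 1: quadratic losses.** Let $\epsilon=N^{-1/2}$ and $J=600QT$. For $S\subseteq[N]$ and $j\in[J]$, take the atom
$$a_{S,j}=\epsilon\sum_{i\in S}e_i+u_{S,j},\qquad\mathrm{rk}(a_{S,j})=|S|.$$
The loss in an active state of type $i$ is $-\langle e_i,x\rangle+\frac12\|x''\|^2$. Property (b) is immediate. The average of $a_{[N],1},\dots,a_{[N],J}$ has ideal loss $-\epsilon+1/(2J)$. This gives (a), because $J\ge64N$.

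We claim that a selected $S$ contains only types already observed in active rounds. Let $H$ be the set of these types, and suppose that the claim has held so far. If $S\not\subseteq H$, then $u_{S,j}$ and the vectors $e_i$ with $i\in S\setminus H$ are unrevealed. Since $J>QT$, some $u_{S\cap H,j'}$ is also unrevealed. The atom $a_{S\cap H,j'}$ then rules out $a_{S,j}$ by (ii), which proves the claim.

Consider a fresh active round $t$ of type $i$. Let $n_t$ be the number of calls made since the first loss of its episode was observed, with $n_t=0$ in the episode's first round. At most $n_t$ available atoms contain $e_i$. If $n_t=0$, the ideal loss is nonnegative. Otherwise, let $W$ be the total weight of those atoms in the play. By Cauchy–Schwarz, the ideal loss is at least
$$-\epsilon W+\frac{W^2}{2n_t}\ge-\frac{\epsilon^2n_t}2 .$$
Each call is counted in at most $h-1$ rounds, so $\sum_tn_t\le(h-1)QT$. Thus (c) holds if $\epsilon(h-1)Q\le\frac14$.

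Put $X=(T/Q^2)^{1/3}$ and $h=\min\{\tau,\lceil X/2\rceil\}$. The condition is trivial when $h=1$. Otherwise $h\le X$ and $h-1\le X/2$, so
$$\epsilon(h-1)Q\le\sqrt{\frac X{8T}}\cdot\frac{XQ}2=\frac1{2\sqrt8}<\frac14 .$$
The regret is $\Omega(\epsilon T)=\Omega(\sqrt{hT})$, as claimed.

**Part 2: linear losses.** Let $h=\tau$, $P=\lceil\sqrt{8Qh+1}\,\rceil$ and $\epsilon=(NP)^{-1/2}$. Write $p(l)=\lceil l/P\rceil$. For each type $i$, let $v_{i,0}=0$, and for $l\in[P^2]$ define
$$v_{i,l}=u_{i,l}+\frac1{\sqrt P}\sum_{p=1}^{p(l)}e_{i,p},\qquad g_{i,l}=-e_{i,p(l)}+\frac1{\sqrt P}\sum_{l'\le l,\ p(l')=p(l)}u_{i,l'} .$$
The ideal inner product of $g_{i,l}$ and $v_{i,l'}$ is $0$ if $l'\le l$, and $-P^{-1/2}$ if $l'>l$.

The atoms are $N^{-1/2}\sum_iv_{i,l_i}$ for $(l_i)\in\{0,\dots,P^2\}^N$, with rank $\sum_il_i$. The loss in an active state $(i,s)$ is $\langle g_{i,8Qs},x\rangle$. An atom thus has ideal loss $-\epsilon$ if $l_i>8Qs$, and $0$ otherwise. This gives (b). Taking every $l_i=P^2$ gives (a).

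Let $\mu_i$ be the largest index of type $i$ that has occurred in a selected atom or an observed loss, initially $0$. All $v_{i,l}$ with $l>\mu_i$ have the same coefficients on the revealed vectors. By (ii), one call increases $\mu_i$ by at most one. If $\mu_i=0$, no vector of type $i$ is revealed, and comparison with $v_{i,0}$ shows that a call leaves $\mu_i$ at zero.

In an active round $t$ of a fresh episode, with state $(i,s)$, define the learner's *lead* at the time of play as $\lambda_t=(\mu_i-8Qs)_+$. The ideal loss is zero unless $\lambda_t>0$. The lead is zero in the episode's first round. If $q_t$ calls are made between observing loss $t-1$ and playing $x_t$, then
$$\lambda_t\le(\lambda_{t-1}+q_t-8Q)_+ .$$
A maximal run of $r$ rounds with positive lead therefore uses more than $8Qr$ calls. Hence there are at most $T/8$ such rounds, which proves (c). The regret is
$$\Omega\big(T/\sqrt{NP}\big)=\Omega\big((\tau/Q)^{1/4}\sqrt T\big).$$

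**Part 3: nonsmooth losses.** Repeat part 1 with $\|x''\|$ in place of $\frac12\|x''\|^2$. Property (b) is unchanged, and (a) holds because $J^{-1/2}\le\epsilon/8$.

In a fresh active round with $n_t\ge1$, the ideal loss is at least $-\epsilon W+W/\sqrt{n_t}$. It is therefore nonnegative unless $n_t>N$, which happens in at most $(h-1)QT/N$ rounds. Since $N\ge8T/h$, property (c) holds whenever $h(h-1)Q\le T$. The choice $h=\min\{\tau,\max\{1,\lfloor\sqrt{T/Q}\rfloor\}\}$ meets this condition and gives regret $\Omega(\sqrt{hT})$, which is the stated bound. ∎
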